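# Adaptive Random Forest Guarantees from Bounded States and Summation by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Random Forest of Amoukou, Mishra, and Veloso has an end-to-end guarantee against an oracle that restarts at change points. Its proof rests on a dynamic-regret theorem for parameter-free mirror descent on unbounded domains. We give a short, self-contained proof that avoids this theorem. In logarithmic coordinates, the forest's weighting rule adds a feedback vector to its state and then shrinks the state toward zero. The feedback satisfies Blackwell's sign condition, so one Taylor expansion bounds the state by $2\log(eT)$ at all times. Summation by parts then gives the regret bound. We recover the dynamic-regret and end-to-end theorems for both weighting rules, with unchanged algorithms and hypotheses. The constants improve from 60 to 10 for mirror-descent weighting and from 4 to 3 for ADER, and the first bound holds on every time interval.

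## 1 Introduction

A forest that learns from a drifting stream must move weight between its trees as their quality changes. Amoukou et al. [2026] do this with *Mirror-Descent Weighting* (MDW), or alternatively with ADER. Their Theorem 4.1 bounds the regret of both rules against any changing mixture of available trees. Their Theorem 6.3 adds a concentration step to compare the forest with a restarting oracle.

The difficult part is the MDW bound, which they import from Jacobsen and Cutkosky [2022]. That result handles arbitrary Lipschitz losses, under which the optimizer's state may drift far from the origin. Inside the forest, however, the feedback is centered at the forest's own loss. We show that this keeps the state small, and that a small state is all the regret bound needs. Beyond calculus and elementary inequalities, we use only Hoeffding's lemma, whose short proof is included.

## 2 Related works and contributions

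**Parameter-free mirror descent.** The only earlier proof we know for exact MDW passes through Theorem 4 of Jacobsen and Cutkosky [2022]. It combines a Bregman decomposition for time-varying regularizers, a stability lemma based on third derivatives, a scale schedule that makes the stability terms summable, and a cancellation of comparator-movement terms against a penalty. Qiu et al. [2026] analyze a fixed-scale variant along similar lines, and Jacobsen et al. [2026] refine the logarithmic factors for another variant. The idea that shrinkage pays for curvature is due to Jacobsen and Cutkosky, and our inequality (9) is a dual counterpart of their stability estimate.

**Potentials and tracking.** Combining a sign condition with a Taylor expansion is the potential method of Blackwell [1956], Hart and Mas-Colell [2001], and Cesa-Bianchi and Lugosi [2003]. The closest precedent for our strategy is regret matching$^+$, whose bounded state yields a tracking guarantee [Tammelin et al., 2015]. Summation by parts against a moving comparator appears in Zinkevich [2003] and, with bounded log-weights, in Cesa-Bianchi et al. [2012]. Dynamic-regret bounds on every interval are known for other algorithms [Cutkosky, 2020, Zhang et al., 2020].

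**Our contribution.** We show that these classical tools suffice for exact MDW. The mirror-descent analysis is replaced by two steps:

1. **Bounded states.** A single potential, involving no comparator, bounds all components of MDW at all times (Lemma B.1).
2. **Regret from increments.** Each round's regret is at most a multiple of a state increment, paired with the comparator, plus a small error. Summation by parts finishes the proof (Appendix B.3).

No Bregman divergence or convex conjugate is needed, and the only property of the scale schedule we use is positivity. The simplification lies in the MDW part. The ADER argument follows Zhang et al. [2018], and the concentration step follows Amoukou et al. [2026]. Both were already elementary, and we include them to make the proof complete.

## 3 A common framework

We use the setting of Amoukou et al. [2026], with $N$ slots, horizon $T\ge1$, and probability simplex $\Delta_N$. Unmarked norms are Euclidean, and $\odot$ is the coordinatewise product. Round $t$ has four steps:

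1. **Availability.** A nonzero mask $a_t\in\{0,1\}^N$ marks the slots whose trees may receive weight.
2. **Weights.** An optimizer proposes $r_t\in\mathbb R^N$. With $z_t=(r_t)_+$, the forest uses $w_t=(a_t\odot z_t)/\langle a_t,z_t\rangle$. If the denominator vanishes, $w_t$ is uniform on the available slots.
3. **Losses.** The trees incur losses $l_t\in[0,1]^N$. Let $\bar\ell_t(w)=\langle w,l_t\rangle$, and let $\ell_t(w)$ be the loss of the $w$-averaged prediction. For convex prediction loss, Jensen's inequality gives $\ell_t(w_t)\le\bar\ell_t(w_t)$.
4. **Feedback.** The optimizer is updated from $g_t=a_t\odot(l_t-\bar\ell_t(w_t)\mathbf 1)$.

Call $u=(u_1,\dots,u_T)$ *admissible* if each $u_t\in\Delta_N$ is supported on the slots available at time $t$. For such $u$,

$$
\|g_t\|_\infty\le1,\qquad \langle g_t,z_t\rangle=0,\qquad \bar\ell_t(w_t)-\bar\ell_t(u_t)=-\langle g_t,u_t\rangle. \tag{1}
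$$

The two identities follow from $a_t\odot z_t=\langle a_t,z_t\rangle w_t$, which also holds when the denominator vanishes, and from $a_t\odot u_t=u_t$.

## 4 Adaptive weighting

**Regret on an interval.** For $I=\{i,\dots,j\}\subseteq\{1,\dots,T\}$, put

$$
R_I(u)=\sum_{t=i}^{j}\big[\bar\ell_t(w_t)-\bar\ell_t(u_t)\big],\qquad P_I(u)=\frac12\sum_{t=i+1}^{j}\|u_t-u_{t-1}\|_1 .
$$

We write $R_T$ and $P_T$ when $I$ is the whole horizon.

**Theorem 4.1** (Dynamic regret)**.** *For every sequence of masks and losses, and simultaneously for all admissible $u$, exact MDW (Appendix B.1) and exact ADER (Appendix C) satisfy*

$$
R_T(u)\le \mathcal R(u):=\begin{cases}10\sqrt{NT\,[1+P_T(u)]\log(eT)}, & \text{MDW},\\[2pt] 3\sqrt{NT\,[1+P_T(u)+\log(4+\log T)]}, & \text{ADER}.\end{cases} \tag{2}
$$

*MDW also satisfies $R_I(u)\le10\sqrt{N|I|\,[1+P_I(u)]\log(eT)}$ on every interval $I$. For convex prediction loss, these bounds remain valid with $\ell_t(w_t)$ in place of $\bar\ell_t(w_t)$.*

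**Interpretation.** This contains Theorem 4.1 of Amoukou et al. [2026], whose proof gives the constants 60 and 4. The statement is deterministic, so masks and losses may be adaptive and $u$ may be chosen in hindsight. The interval bound takes no extra work because the MDW state is as well controlled at the start of an interval as at any other time (proofs in Appendices B and C).

## 5 End-to-end guarantee

Fix a deterministic partition of the rounds into consecutive episodes $I_1,\dots,I_S$ of lengths $L_s$. The oracle starts a fresh tree $m_s^\star$ at the beginning of $I_s$ and incurs losses $l_t(m_s^\star)$ during that episode. Let $\mathcal F_{t-1}\subseteq\mathcal F_{t^-}\subseteq\mathcal F_t$, where $\mathcal F_{t^-}$ and $\mathcal F_t$ hold the information just before and just after outcome $t$.

**Theorem 5.1** (Comparison with the restarting oracle)**.** *Run exact MDW or exact ADER with a convex prediction loss whose values for the forest, its trees, and the oracle lie in $[0,1]$. Let $u$ be admissible, and let some rounds be marked useful, with $u_t$ and the mark both $\mathcal F_{t^-}$-measurable. Fix constants $\varepsilon_s\in[0,1]$ and $\kappa_s\in[0,L_s]$, and assume:*

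- *(Quality) $\mathbb E[\bar\ell_t(u_t)-l_t(m_s^\star)\mid\mathcal F_{t^-}]\le\varepsilon_s$ whenever $t\in I_s$ is useful.*
- *(Coverage) With probability at least $1-\delta_{\rm cov}$, every $I_s$ has at most $\kappa_s$ rounds that are not useful.*

*Then, for each $\delta_{\rm loss}\in(0,1)$, with probability at least $1-\delta_{\rm cov}-\delta_{\rm loss}$,*

$$
\sum_{t=1}^T\ell_t(w_t)-\sum_{s=1}^S\sum_{t\in I_s}l_t(m_s^\star)\le\sum_s\kappa_s+\sum_s(L_s-\kappa_s)\varepsilon_s+\mathcal R(u)+\sqrt{2T\log(1/\delta_{\rm loss})}. \tag{3}
$$

This is Theorem 6.3 of Amoukou et al. [2026], with their $g_s$ renamed $\kappa_s$ and with the smaller constants of (2) (proof in Appendix D).

## 6 Conclusion

The forest's guarantees follow from a sign condition, a Taylor expansion, and summation by parts, together with standard concentration. The argument uses the forest's feedback in an essential way and does not reprove the unconstrained theorem of Jacobsen and Cutkosky [2022]. It also shows that MDW's scale schedule has no effect on the tree weights. Like the original theorems, our results concern the exact recurrences, without numerical safeguards.

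## A Elementary preliminaries

**Summation by parts.** Let $I=\{i,\dots,j\}$, and suppose $\|y_t\|\le B$ for $i\le t\le j+1$. Since $\|\cdot\|\le\|\cdot\|_1$,

$$
\sum_{t\in I}\langle y_{t+1}-y_t,u_t\rangle=\langle y_{j+1},u_j\rangle-\langle y_i,u_i\rangle-\sum_{t=i+1}^j\langle y_t,u_t-u_{t-1}\rangle\le2B\,[1+P_I(u)]. \tag{4}
$$

**Choosing a rate.** Let $A,C>0$ and $\eta_*=\sqrt{A/C}$. Consider a list of positive rates, each at most twice its predecessor, whose first entry is at most $2\eta_*$ and whose last is at least $\eta_*$. The first entry $\eta\ge\eta_*$ lies in $[\eta_*,2\eta_*]$, so

$$
A/\eta+C\eta\le\tfrac52\sqrt{AC}. \tag{5}
$$

**Hoeffding's lemma** [Hoeffding, 1963]**.** If $X\in[-1,1]$, then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for all real $\lambda$. Indeed, the logarithm of the left side and its first derivative vanish at $\lambda=0$. Its second derivative is the variance of $X$ under a tilted law, hence at most one.

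## B Mirror-Descent Weighting and its dynamic regret

### B.1 The update in logarithmic coordinates

We recall exact MDW from Amoukou et al. [2026, Appendix D.1], reading $v/\|v\|$ as $0$ when $v=0$. It has $J=\max\{1,\lceil\log_2\sqrt T\rceil\}\le T$ components, with rates

$$
\eta_k=\min\{2^k/\sqrt{NT},\ 1/\sqrt N\},\qquad 1\le k\le J.
$$

It starts from $v_{1,k}=0$ and proposes $r_t=\sum_kv_{t,k}$. With $d_t=z_t-r_t$, it applies the feedback correction of Cutkosky [2020],

$$
h_t=g_t-\frac{\langle g_t,d_t\rangle_+}{\|d_t\|^2}\,d_t\qquad(h_t=g_t\text{ if }d_t=0).
$$

With $V_t=4N+\sum_{j<t}\|h_j\|^2$ and $\alpha_t=N/(JV_t\log^2(V_t/N))>0$, the update is

$$
\begin{aligned}
\theta_{t,k}&=\frac2{\eta_k}\,y_{t,k}-h_t,\qquad\text{where}\quad y_{t,k}:=\log\Big(1+\frac{\|v_{t,k}\|}{\alpha_t}\Big)\frac{v_{t,k}}{\|v_{t,k}\|},\\
v_{t+1,k}&=\alpha_{t+1}\Big[\exp\Big\{\frac{\eta_k}2\big(\|\theta_{t,k}\|-2\eta_k\|h_t\|^2\big)_+\Big\}-1\Big]\frac{\theta_{t,k}}{\|\theta_{t,k}\|}.
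\end{aligned}
$$

We take $y_{t,k}$ as the state. Define

$$
\operatorname{sh}_q(y)=(\|y\|-q)_+\frac y{\|y\|},\qquad \phi(\sigma)=e^\sigma-\sigma-1,\qquad \Phi(y)=\phi(\|y\|).
$$

Since $\nabla\Phi(y)=(e^{\|y\|}-1)\,y/\|y\|$, substitution turns the algorithm into

$$
y_{1,k}=0,\qquad y_{t+1,k}=\operatorname{sh}_{\|\eta_kh_t\|^2}\big(y_{t,k}-\tfrac12\eta_kh_t\big),\qquad r_t=\alpha_t\sum_k\nabla\Phi(y_{t,k}). \tag{6}
$$

Multiplying $r_t$ by a positive number changes neither $w_t$ nor $h_t$. Every positive sequence $(\alpha_t)$ therefore produces the same weights.

**Feedback signs.** The following facts also underlie Lemma D.1 of Amoukou et al. [2026]. The vector $h_t$ is either $g_t$ or its orthogonal projection onto $d_t^\perp$, and it is obtained by subtracting a nonnegative multiple of $d_t\ge0$. Hence

$$
\|h_t\|\le\|g_t\|\le\sqrt N,\qquad h_t\le g_t\ \text{ coordinatewise}. \tag{7}
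$$

By construction $\langle h_t,d_t\rangle\le0$. Since $z_t$ and $d_t$ have disjoint supports, (1) gives $\langle h_t,z_t\rangle=0$. Subtracting yields Blackwell's condition,

$$
\langle h_t,r_t\rangle\ge0. \tag{8}
$$

### B.2 The states stay bounded

**Lemma B.1** (Bounded states)**.** *For all $k$ and all $t\le T+1$, we have $\|y_{t,k}\|\le2\log(eT)$.*

*Proof.* We first bound the change of $\Phi$ in one step, then sum over components so that (8) removes the linear term.

Take $x,y\in\mathbb R^N$ with $q=\|x\|^2\le1$, and put $\sigma=\|y-x/2\|$. At a point of norm $\rho>0$, the Hessian of $\Phi$ has radial eigenvalue $e^\rho$ and tangential eigenvalues $(e^\rho-1)/\rho\le e^\rho$. It extends continuously to the identity at the origin. On the segment from $y$ to $y-x/2$ we have $\rho\le\sigma+\frac12$, so the Taylor remainder is at most $qe^{\sigma+1/2}/8\le qe^\sigma/2$. Thus

$$
\phi(\sigma)\le\Phi(y)-\tfrac12\langle\nabla\Phi(y),x\rangle+\tfrac12qe^\sigma .
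$$

Shrinking cancels the last term. Because $\phi\ge0=\phi(0)$ on $\mathbb R$ and $1-e^{-q}\ge q/2$ on $[0,1]$,

$$
\phi\big((\sigma-q)_+\big)\le\phi(\sigma-q)=\phi(\sigma)-(1-e^{-q})e^\sigma+q\le\phi(\sigma)-\tfrac12qe^\sigma+q .
$$

Together these give

$$
\Phi\big(\operatorname{sh}_q(y-x/2)\big)\le\Phi(y)-\tfrac12\langle\nabla\Phi(y),x\rangle+\|x\|^2. \tag{9}
$$

Now let $\Psi_t=\sum_k\Phi(y_{t,k})/\eta_k$, so that $\Psi_1=0$. Apply (9) with $x=\eta_kh_t$, which has norm at most one by (7). Dividing by $\eta_k$, summing over $k$, and using (6) and (8), we get

$$
\Psi_{t+1}-\Psi_t\le-\frac{\langle r_t,h_t\rangle}{2\alpha_t}+\sum_k\eta_k\|h_t\|^2\le J\sqrt N .
$$

All terms of $\Psi_t$ are nonnegative, so $\Phi(y_{t,k})\le\eta_kTJ\sqrt N\le T^2$. Finally, $\phi(\rho)\ge e^\rho/2-1$ gives $e^{\|y_{t,k}\|}\le2(T^2+1)\le(eT)^2$. □

### B.3 From bounded states to regret

*Proof of Theorem 4.1 for MDW.* The map $\operatorname{sh}_q$ moves a point by at most $q$. By (1), (7), and (6), every component $k$ therefore satisfies

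$$
\bar\ell_t(w_t)-\bar\ell_t(u_t)\le-\langle h_t,u_t\rangle\le\frac2{\eta_k}\langle y_{t+1,k}-y_{t,k},u_t\rangle+2\eta_kN .
$$

Put $n=|I|$ and $Q=4[1+P_I(u)]\log(eT)$. Summing over $I$ with (4) and Lemma B.1 gives

$$
R_I(u)\le\frac{2Q}{\eta_k}+2\eta_kNn\qquad\text{for every }k.
$$

If $Q\le n$, then $\eta_*=\sqrt{Q/(Nn)}$ satisfies $\eta_1\le2/\sqrt{NT}\le2\eta_*$ and $\eta_*\le1/\sqrt N=\eta_J$. So (5) yields $R_I(u)\le5\sqrt{NnQ}$, which is the claimed bound. If $Q>n$, the same bound follows from $R_I(u)\le n$. The statement for convex prediction loss follows from $\ell_t(w_t)\le\bar\ell_t(w_t)$. □

## C ADER weighting

Exact ADER on the simplex [Amoukou et al., 2026, Appendix D.3] uses

$$
J=1+\lceil\log_2\sqrt{4+8T}\rceil,\qquad \eta_k=2^k\sqrt{\frac2{NT}}\quad(0\le k<J),\qquad \gamma=\sqrt{\frac{\log J}{NT}} .
$$

It starts from $x_{1,k}=\mathbf 1/N$ and $\pi_{1,k}=1/J$, and proposes $r_t=\sum_k\pi_{t,k}x_{t,k}$. With $c_{t,k}=\langle g_t,x_{t,k}\rangle$ and $\Pi$ the Euclidean projection onto $\Delta_N$, it updates

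$$
x_{t+1,k}=\Pi(x_{t,k}-\eta_kg_t),\qquad \pi_{t+1,k}=\frac{\pi_{t,k}e^{-\gamma c_{t,k}}}{\sum_j\pi_{t,j}e^{-\gamma c_{t,j}}}.
$$

*Proof of Theorem 4.1 for ADER.* Write $P=P_T(u)$. By (1), for every $k$,

$$
R_T(u)=-\sum_tc_{t,k}+\sum_t\langle g_t,x_{t,k}-u_t\rangle .
$$

Here $z_t=r_t$, so (1) also shows that the numbers $c_{t,k}\in[-1,1]$ have mean zero under $\pi_t$. By Hoeffding's lemma, the denominator of each weight update is at most $e^{\gamma^2/2}$. Hence $1\ge\pi_{T+1,k}\ge J^{-1}\exp(-\gamma\sum_tc_{t,k}-\gamma^2T/2)$, which gives

$$
-\sum_tc_{t,k}\le\frac{\log J}\gamma+\frac{\gamma T}2\le\tfrac32\sqrt{NT\log J}.
$$

For the second sum, expand the projection inequality $\|x_{t+1,k}-u_t\|^2\le\|x_{t,k}-\eta_kg_t-u_t\|^2$:

$$
\eta_k\langle g_t,x_{t,k}-u_t\rangle\le\langle x_{t+1,k}-x_{t,k},u_t\rangle+\tfrac12\big(\|x_{t,k}\|^2-\|x_{t+1,k}\|^2\big)+\tfrac12\eta_k^2N .
$$

The squared norms telescope to at most zero, because $\mathbf 1/N$ has the least norm in $\Delta_N$. By (4) with $B=1$, the second sum is at most $2(1+P)/\eta_k+\eta_kNT/2$. Since $1+P\le T$, the rate $\eta_*=2\sqrt{(1+P)/(NT)}$ lies in $[\eta_0,\eta_{J-1}]$. Choosing $k$ by (5) and applying Cauchy–Schwarz,

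$$
R_T(u)\le\sqrt{NT}\Big(\tfrac52\sqrt{1+P}+\tfrac32\sqrt{\log J}\Big)\le3\sqrt{NT\,(1+P+\log J)} .
$$

Finally, $J\le2+\frac12\log_2(12T)\le4+\log T$. Convex prediction loss is handled as for MDW. □

## D Episode comparison

*Proof of Theorem 5.1.* For $t\in I_s$, let $Z_t=\bar\ell_t(u_t)-l_t(m_s^\star)\in[-1,1]$ and $\mu_t=\mathbb E[Z_t\mid\mathcal F_{t^-}]$. Theorem 4.1 holds on every sample path, so the left side of (3) is at most

$$
\mathcal R(u)+\sum_t\mu_t+\sum_t(Z_t-\mu_t).
$$

In episode $s$, we have $\mu_t\le\varepsilon_s$ on useful rounds and $\mu_t\le1$ on the others. On the coverage event, therefore,

$$
\sum_{t\in I_s}\mu_t\le L_s\varepsilon_s+\kappa_s(1-\varepsilon_s)=\kappa_s+(L_s-\kappa_s)\varepsilon_s .
$$

Applying Hoeffding's lemma conditionally on $\mathcal F_{T^-},\dots,\mathcal F_{1^-}$ in turn gives $\mathbb E\exp\{\lambda\sum_t(Z_t-\mu_t)\}\le e^{T\lambda^2/2}$. Markov's inequality with $\lambda=\sqrt{2\log(1/\delta_{\rm loss})/T}$ then shows that $\sum_t(Z_t-\mu_t)$ exceeds $\sqrt{2T\log(1/\delta_{\rm loss})}$ with probability at most $\delta_{\rm loss}$. A union bound over this event and the failure of coverage proves (3). □
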